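# A Short Proof of the Convergence of Batch Asynchronous Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Batch asynchronous stochastic approximation (BASA) seeks a fixed point of a map from noisy measurements, changing an arbitrary subset of the coordinates at each step. The main result of Karandikar and Vidyasagar on this algorithm states that the iterates are almost surely bounded and, under a contraction hypothesis, convergent. The noise may be biased, and its variance may grow with time and with the largest past iterate.

We give a short proof of both statements at full strength. Probability enters only to show that the noise series converges when its terms are divided by the running maximum of the iterates. Adding the rescaled tail of this series to the iterate gives a deterministic one-step inequality. Both boundedness and convergence follow from that inequality.

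## 1 Introduction and Literature Review

### 1.1 Literature Review

Stochastic approximation originates with Robbins and Monro [14]. To locate a fixed point of $g:\mathbb R^d\to\mathbb R^d$, one iterates

$$\theta_{t+1}=(1-\alpha_t)\theta_t+\alpha_t\big(g(\theta_t)+\xi_{t+1}\big),$$

with step size $\alpha_t$ and measurement error $\xi_{t+1}$. In $Q$-learning [17], a single coordinate changes at each step, and $g$ contracts the $\ell_\infty$-norm. Karandikar and Vidyasagar [10] treat a general version with arbitrary batches of coordinates, maps with memory, and biased errors of unbounded variance. Their Theorems 1 and 2 are the subject of this paper. A later version of their work [11] also studies rates of convergence, which we do not consider.

The difficulty in such results is that the noise is bounded in terms of the iterates, which are not yet known to be bounded. The standard solution is due to Tsitsiklis [16]; see also [2, Chapter 4]. He divides the noise by a piecewise constant scale that tracks the running maximum of the iterates. He then controls averages of the scaled noise, restarted at every time, and shows by induction that the scale stops growing. A second induction, over shrinking boxes, gives convergence. Jaakkola, Jordan and Singh [8] use a different rescaling argument. The ODE method [3, 4, 19] is another route, under further conditions on the map and the update schedule.

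The argument in [10] scales by the running maximum itself. It begins with a convergence theorem for averaged noise, derived from the Robbins–Siegmund theorem [15]. Boundedness is then argued through a doubly indexed noise process, a summation-by-parts identity, and an induction on the running maximum. Convergence is handled separately, by splitting the error into five terms.

The closest later work known to us is by Karandikar, Rao and Vidyasagar [9]. They use the same normalization as we do and argue along sample paths. They also prove an extension of Kronecker's lemma [9, Lemma 10], by which convergence of a noise series forces the averaged noise to zero. Their main proof then expands the iterates into sums of products, as in [10].

Several elementary treatments address narrower settings. Those in [1, 13] concern $Q$-learning. Chandak [6], following Bravo and Cominetti [5], subtracts the averaged noise from the iterate and obtains finite-time bounds for synchronous updates with unbiased noise.

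### 1.2 Contributions of the Paper

We deduce both theorems of [10] from one statement about real sequences, Theorem 3 below. It says that, relative to a nondecreasing scale, an averaging recursion is asymptotically no larger than its input, provided that *either* the scale *or* the sum of the step sizes tends to infinity. The first alternative gives boundedness and the second gives convergence.

The proof therefore needs no averaged noise process, no restarts, no expansion into sums of products, and no induction on the running maximum or on shrinking boxes. The only result quoted in it is the textbook convergence theorem for square-integrable martingales.

Two of the ingredients are borrowed. Normalizing the noise by the running maximum comes from [16, 10, 9]. Adding the tail of a noise series to the iterate is the perturbed state device of Kushner and Yin [12, Chapter 6]. Our contribution is to multiply the tail of the *normalized* series by the *current* scale. The resulting error is a vanishing multiple of the increase in the scale, and that increase absorbs it. We have not seen this step in earlier proofs.

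## 2 Batch Asynchronous Stochastic Approximation

### 2.1 Problem Set-Up

Write $[d]=\{1,\dots,d\}$, $\theta_s^t=(\theta_s,\dots,\theta_t)$, and $\|\theta_s^t\|_\infty=\max_{s\le\tau\le t}\|\theta_\tau\|_\infty$. Let $\{\mathcal F_t\}$ be a filtration, and abbreviate $E(\,\cdot\mid\mathcal F_t)$ to $E_t$.

The iterates $\theta_t\in\mathbb R^d$, the errors $\xi_t\in\mathbb R^d$ and the step sizes $\alpha_t\in[0,1]^d$ are adapted processes. Given an $\mathbb R^d$-valued measurement function $h$, put $\eta_t=h(t,\theta_0^t)$. The BASA recursion is

$$\theta_{t+1,i}=(1-\alpha_{t,i})\theta_{t,i}+\alpha_{t,i}(\eta_{t,i}+\xi_{t+1,i}),\qquad i\in[d],\ t\ge0. \tag{1}$$

This is [10, Eq. (44)], the recursion analyzed there. (Equation (9) of that paper omits the term $-\alpha_{t,i}\theta_{t,i}$. That is a misprint, since without this term even a constant $h$ can drive the iterates to infinity.)

In [10], the step sizes are built from constants $\beta_t\in(0,1)$ and adapted indicators $\kappa_{t,i}$ that select the batch. A *global clock* means $\alpha_{t,i}=\kappa_{t,i}\beta_t$. A *local clock* means $\alpha_{t,i}=\kappa_{t,i}\beta_{\nu_{t,i}}$, where $\nu_{t,i}=\sum_{s\le t}\kappa_{s,i}$. Our set-up includes both.

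### 2.2 Assumptions and Theorem Statements

We keep the labels used in [10].

**(N)** For some nonnegative constants $c_1,c_2,\mu_t,\sigma_t$, almost surely for all $t$,

$$\|E_t\xi_{t+1}\|_2\le c_1\mu_t\big(1+\|\theta_0^t\|_\infty\big), \tag{2}$$

$$E_t\|\xi_{t+1}-E_t\xi_{t+1}\|_2^2\le c_2\sigma_t^2\big(1+\|\theta_0^t\|_\infty^2\big). \tag{3}$$

**(S1)** Almost surely, $\sum_t\mu_t\alpha_{t,i}<\infty$ and $\sum_t\sigma_t^2\alpha_{t,i}^2<\infty$ for each $i\in[d]$.

**(S2)** Almost surely, $\sum_t\alpha_{t,i}=\infty$ for each $i\in[d]$.

**(F1)** For some $\rho\in[0,1)$ and $c_0>0$, every sequence $\{\phi_t\}$ in $\mathbb R^d$ satisfies

$$\|h(t,\phi_0^t)\|_\infty\le\rho\max\{c_0,\|\phi_0^t\|_\infty\},\qquad t\ge0.$$

**(F2)** For some $\pi_0\in\mathbb R^d$, the noiseless iteration $\pi_{t+1}=h(t,\pi_0^t)$ has a limit $\pi^*\in\mathbb R^d$.

**(F3)** For some $\gamma\in(0,1)$ and some integer $\Delta\ge1$, every sequence $\{\phi_t\}$ in $\mathbb R^d$ satisfies

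$$\|h(t,\phi_0^t)-h(t,\pi_0^t)\|_\infty\le\gamma\max_{t-\Delta<s\le t}\|\phi_s-\pi_s\|_\infty,\qquad t\ge\Delta.$$

In [10], (S1) also requires $\sum_t\alpha_{t,i}^2<\infty$. We do not need this condition.

**Theorem 1.** *Under (N), (S1) and (F1), $\sup_t\|\theta_t\|_\infty<\infty$ almost surely.*

**Theorem 2.** *Under (N), (S1), (S2), (F2) and (F3), $\theta_t\to\pi^*$ almost surely.*

### 2.3 A Comparison Theorem for Real Sequences

**Theorem 3.** *Let $a_t\in[0,1]$ and $0<\lambda_0\le\lambda_1\le\cdots$. Suppose that the real sequences $x_t,y_t,w_t$ satisfy*

$$x_{t+1}=(1-a_t)x_t+a_ty_t+w_t,$$

*and that $\sum_t w_t/\lambda_t$ converges. If $\lambda_t\to\infty$ or $\sum_ta_t=\infty$, then*

$$\limsup_{t\to\infty}\frac{|x_t|}{\lambda_t}\le\limsup_{t\to\infty}\frac{|y_t|}{\lambda_t}. \tag{4}$$

*Proof.* Put

$$r_t=\sum_{s\ge t}\frac{w_s}{\lambda_s},\qquad u_t=x_t+\lambda_tr_t.$$

Then $r_t\to0$ and $w_t=\lambda_t(r_t-r_{t+1})$, so

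$$u_{t+1}=(1-a_t)u_t+a_t(y_t+\lambda_tr_t)+(\lambda_{t+1}-\lambda_t)r_{t+1}.$$

We may assume that the right side of (4) is finite. Let $b$ be any larger number. Choose $T$ such that $|y_t+\lambda_tr_t|\le b\lambda_t$ and $|r_{t+1}|\le b$ for all $t\ge T$. For these $t$,

$$|u_{t+1}|\le(1-a_t)|u_t|+a_tb\lambda_t+b(\lambda_{t+1}-\lambda_t),$$

that is,

$$|u_{t+1}|-b\lambda_{t+1}\le(1-a_t)\big(|u_t|-b\lambda_t\big). \tag{5}$$

Iterating (5) and dividing by $\lambda_t$ gives

$$\frac{|x_t|}{\lambda_t}\le |r_t|+\frac{|u_t|}{\lambda_t}\le |r_t|+b+\frac{|u_T|}{\lambda_t}\prod_{s=T}^{t-1}(1-a_s).$$

Since $0\le1-a_s\le e^{-a_s}$, the last term tends to zero under either alternative. The left side of (4) is therefore at most $b$, for every such $b$. $\square$

For $a_t\equiv0$ and $y_t\equiv0$, Theorem 3 is Kronecker's lemma. For $\lambda_t\equiv1$, it is essentially [9, Lemma 10].

### 2.4 Proof of Theorem 1

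We use the following form of the martingale convergence theorem [18, Section 12.13]: *a real martingale $\{M_t\}$ with $EM_t^2<\infty$ for each $t$ has a finite limit almost surely on the event $\{\sum_tE_t[(M_{t+1}-M_t)^2]<\infty\}$.*

Define the nondecreasing adapted process

$$\Lambda_t=1+\|\theta_0^t\|_\infty.$$

**Lemma 1.** *Under (N) and (S1), the series $\sum_t\alpha_{t,i}\xi_{t+1,i}/\Lambda_t$ converges almost surely for each $i\in[d]$.*

*Proof.* Write its general term as

$$\frac{\alpha_{t,i}}{\Lambda_t}E_t\xi_{t+1,i}+\frac{\alpha_{t,i}}{\Lambda_t}\big(\xi_{t+1,i}-E_t\xi_{t+1,i}\big).$$

By (2), the first part is at most $c_1\mu_t\alpha_{t,i}$ in absolute value, so it is summable by (S1).

The factor $\alpha_{t,i}/\Lambda_t\in[0,1]$ is $\mathcal F_t$-measurable. Hence the second part has conditional mean zero and, by (3), conditional second moment at most $c_2\sigma_t^2\alpha_{t,i}^2\le c_2\sigma_t^2$. Its partial sums thus form a square-integrable martingale, which converges by (S1) and the theorem just quoted. $\square$

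From now on we fix a sample path on which these $d$ series converge. The rest of the argument is deterministic.

*Proof of Theorem 1.* We use only the following consequence of (F1): there are $\rho<1$ and $C<\infty$ such that

$$\|\eta_t\|_\infty\le\rho\Lambda_t+C\quad\text{for all large }t. \tag{6}$$

Suppose that $\Lambda_t\to\infty$. By (1) and Lemma 1, Theorem 3 applies with

$$x_t=\theta_{t,i},\quad y_t=\eta_{t,i},\quad a_t=\alpha_{t,i},\quad w_t=\alpha_{t,i}\xi_{t+1,i},\quad\lambda_t=\Lambda_t.$$

Taking the maximum over the finitely many $i$ gives

$$\limsup_{t\to\infty}\frac{\|\theta_t\|_\infty}{\Lambda_t}\le\limsup_{t\to\infty}\frac{\|\eta_t\|_\infty}{\Lambda_t}\le\rho<1.$$

But $\Lambda_t>\Lambda_{t-1}$ infinitely often, and at each such time $\|\theta_t\|_\infty=\Lambda_t-1$. So the left side equals $1$, a contradiction. Hence $\{\Lambda_t\}$ is bounded. $\square$

### 2.5 Proof of Theorem 2

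*Proof.* Take a sample path as above on which the series in (S2) also diverge. By (F2) and (F3),

$$\|\eta_t-\pi_{t+1}\|_\infty\le\gamma\max_{t-\Delta<s\le t}\|\theta_s-\pi_s\|_\infty,\qquad t\ge\Delta. \tag{7}$$

Thus (6) holds with $\rho=\gamma$ and $C=2\sup_t\|\pi_t\|_\infty$. By the preceding proof, $\Lambda_t$ has a finite limit $\Lambda_\infty\ge1$. In particular,

$$L=\limsup_{t\to\infty}\|\theta_t-\pi^*\|_\infty<\infty.$$

Apply Theorem 3 under its second alternative, with $x_t=\theta_{t,i}-\pi_i^*$, $y_t=\eta_{t,i}-\pi_i^*$, and the same $a_t,w_t,\lambda_t$ as before. Multiplying (4) by $\Lambda_\infty$ and maximizing over $i$ gives

$$L\le\limsup_{t\to\infty}\|\eta_t-\pi^*\|_\infty\le\gamma L,$$

where the second inequality follows from (7) and $\pi_t\to\pi^*$. Since $\gamma<1$, we conclude that $L=0$. $\square$

**Remarks.**

1. *Unbounded delays.* The proof is unchanged if the window in (7) is replaced by $\tau_t\le s\le t$, where $\tau_t\in\{0,\dots,t\}$ may be random and tends to infinity almost surely. This is the condition on delays in [16].

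2. *Infinite variance.* Let $1<p\le2$. Replace (3) by $E_t\|\xi_{t+1}-E_t\xi_{t+1}\|_2^p\le\sigma_t^p\Lambda_t^p$, and the second condition in (S1) by $\sum_t\sigma_t^p\alpha_{t,i}^p<\infty$. By Chow's theorem [7, Theorem 2.17], a martingale converges almost surely on $\{\sum_tE_t|M_{t+1}-M_t|^p<\infty\}$. So Lemma 1 still holds, and with it both theorems. See [9] for other heavy-tailed noise models.

3. *Two steps in [10].* The proof above avoids two steps that are not justified as written in the version of April 4, 2023. Lemma 2 there needs the averaged noise to tend to zero, which draws on (S2), although Theorem 1 does not assume (S2). Also, the proof of Theorem 2 there iterates (F3) to bound $\|\theta_t-\pi_t\|_\infty$ geometrically. Such a bound fails for (1): with $d=1$, $h=0$, no noise, $\theta_0=1$ and $\alpha_t=1/(t+2)$, one has $\theta_t=1/(t+1)$.

## 3 Application to Reinforcement Learning

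For completeness, we show how Theorem 2 yields the known convergence of $Q$-learning [17, 16, 8] with batch updates [10].

Consider a finite Markov decision process with reward $R$, transition probabilities $P$, discount factor $\gamma\in(0,1)$, and $d$ state-action pairs $i=(x,u)$. The optimal action-value function $Q^*$ is the fixed point of

$$(GQ)(i)=R(i)+\gamma\sum_{x'}P(x'\mid i)\max_vQ(x',v),$$

which is a $\gamma$-contraction in the $\ell_\infty$-norm.

Let $Q_0$ be $\mathcal F_0$-measurable and let $\alpha_t\in[0,1]^d$ be adapted. For each pair with $\alpha_{t,i}>0$, the learner observes an $\mathcal F_{t+1}$-measurable state $X_{t+1,i}$ whose conditional law given $\mathcal F_t$ is $P(\cdot\mid i)$, and sets

$$Q_{t+1}(i)=(1-\alpha_{t,i})Q_t(i)+\alpha_{t,i}\Big[R(i)+\gamma\max_vQ_t(X_{t+1,i},v)\Big]. \tag{8}$$

The other entries are left unchanged.

**Corollary 1.** *If almost surely $\sum_t\alpha_{t,i}=\infty$ and $\sum_t\alpha_{t,i}^2<\infty$ for every $i$, then $Q_t\to Q^*$ almost surely.*

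*Proof.* Take $h(t,Q_0^t)=GQ_t$ and $\pi_0=Q^*$. Then (F2) holds, and so does (F3) with $\Delta=1$. Let $\xi_{t+1,i}$ be the bracket in (8) minus $(GQ_t)(i)$ when $\alpha_{t,i}>0$, and zero otherwise. It has conditional mean zero and absolute value at most $2\|Q_t\|_\infty$. Thus (N) holds with $\mu_t=0$, $\sigma_t=1$ and $c_2=4d$. The step size hypotheses are now (S1) and (S2), and Theorem 2 applies. $\square$

The batch scheme of [10] runs one Markov chain for each fixed action. If these chains are irreducible, every pair is updated infinitely often almost surely. With a local clock, the hypotheses of Corollary 1 then reduce to $\sum_t\beta_t=\infty$ and $\sum_t\beta_t^2<\infty$.

## 4 Conclusions and Future Work

Once the normalized noise series is known to converge, the boundedness and convergence of BASA both follow from the inequality (5). If the running maximum were to diverge, the iterates would eventually stay below a fixed fraction of it, which is impossible. If the step sizes have infinite sum, the limiting error is at most $\gamma$ times itself, and so is zero.

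The argument gives no rate of convergence. It would be interesting to know whether quantitative bounds on the tails $r_t$ lead to an equally short derivation of the rates in [11].
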